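# Exact Learning of Finite Unions of Graph Patterns by a Single Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear graph pattern is a labeled graph in which some edges are variables that stand for graphs. Okada et al. (ALT 2007) state that, for any simple Formal Graph System (FGS) program with $r$ rules, a union of $m$ such patterns can be identified in polynomial time with $m+1$ equivalence queries and $m(n+rn^2)$ restricted subset queries. Here $n$ is the largest number of edges of a counterexample, and there are infinitely many edge labels. We give a short proof of these bounds for every simple FGS program. The learner visits each pair of vertices of a counterexample once and never consults the program. We require substituted graphs to be connected, and we specify the answers to subset queries outside the class of the program. We show that without either convention the statement is false for every learner. For trees and two-terminal series parallel graphs, no query leaves the class.

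## 1 Introduction

Documents, circuits and molecules are naturally stored as labeled graphs. A feature shared by such graphs can be written as a *graph pattern*, whose variable edges may be replaced by other graphs, and a collection with several features calls for a finite union of patterns. The admissible shapes, such as trees or two-terminal series parallel (TTSP) graphs, are described by a simple FGS program $\Gamma$ [7,9]. We study the identification of these unions in the query model of Angluin [1].

Theorem 1 of Okada, Matsumoto, Uchida, Suzuki and Shoudai [7] gives the bounds quoted in the abstract. Their algorithm LEARN_UNION first turns edges of a counterexample into variables, and then undoes rules of $\Gamma$ until nothing changes. The analysis has six lemmas, including a Church–Rosser property. Two of these lemmas and the loop invariant are obtained by adapting the proofs for ordered trees in [6].

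In this paper we remove the grammar from the argument. Whatever replaces a variable with ends $u,v$ is a union of *bridges* at $\{u,v\}$, and bridges can be read off the graph. The variable can therefore be recovered in one visit to the pair $\{u,v\}$. One sweep over the pairs, in any order, produces a member of the target with at most $2n^2$ queries.

The printed statement in [7] needs correction. LEARN_UNION can query patterns outside the class of $\Gamma$, where the oracle of [7] is undefined. We answer such queries by inclusion of unrestricted languages, which agrees with that oracle wherever it is defined. We also take substituted graphs to be connected. With these conventions we prove the stated bounds for **every** simple FGS program. Section 4 shows that neither convention can be dropped, and that LEARN_UNION itself can exceed $m+1$ equivalence queries even with both.

As for earlier work, our outer loop is that of [6,7]. It goes back to the learning of monotone DNF [1,11], where a positive example is also reduced in one pass; see [2] for unions of tree patterns. Lemma 1 is the compactness property of [3,6,7], with the usual fresh-label proof. Bridges are classical, and are the separation classes of Hopcroft and Tarjan [5]. Shoudai et al. [8] cut examples along boundary vertices for a different task, learning the grammar itself. Our contributions are the sweep, its analysis, and the counterexamples.

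Section 2 fixes the definitions. Section 3 gives the algorithm and the proof. Section 4 gives the negative results, and Section 5 summarizes.

## 2 Preliminaries

### 2.1 Linear Graph Patterns

Let $\Lambda$ be an infinite alphabet. A *pattern* is a finite loopless directed multigraph with vertex labels in $\Lambda$. Each edge either has a constant label in $\Lambda$ or is a *variable*, and distinct variables have distinct names. A *labeled graph* is a pattern without variables. Connectivity and degree ignore directions and count both kinds of edges.

We write $g\preceq h$ if $g$ can be obtained from $h$ by replacing each variable $x$ with a connected pattern, called the *piece* of $x$. The piece contains the two ends of $x$, which keep their labels, and all its other vertices are new. An untouched variable is its own piece. The relation $\preceq$ is reflexive and transitive. A replacement can rename or reverse a variable, so we identify patterns that are isomorphic up to these two changes. This affects no language.

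The formal definition in [7] does not require pieces to be connected, although its Lemma 6 tacitly excludes edgeless pieces. For trees, connectedness is automatic.

Let $u\ne v$ be vertices of $g$. A *bridge at* $\{u,v\}$ is either an edge joining $u$ and $v$, or a component of $g-\{u,v\}$ adjacent to $u$ or $v$, together with all edges incident with that component. Its vertices other than $u,v$ are *inner*. It is *two-sided* if it meets both $u$ and $v$. To *delete* it is to remove its edges and inner vertices. A piece is connected and meets the rest of the graph only at its ends, so:

> (†) A piece with ends $u,v$ is a union of bridges at $\{u,v\}$, at least one of which is two-sided.

### 2.2 Graph Languages over Λ

A *simple FGS program* $\Gamma$ is an edge replacement grammar written as a finite set of rules. A fact $p(g)\leftarrow$ says that the predicate $p$ generates the single constant edge $g$. Every other rule has a head $p(g)$ in which all edges are variables, and a body that assigns a predicate to each of them. It says that $p$ generates the results of replacing these variables by graphs generated by their predicates.

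Fix a start predicate. Let $\mathcal{GP}(\Gamma)$ consist of the patterns obtained from the graphs it generates by relabeling the edges arbitrarily, with constants or variables. Let $\mathcal G(\Gamma)$ be the set of labeled graphs in $\mathcal{GP}(\Gamma)$. Put

$$L(g)=\{G \mid G \text{ is a labeled graph and } G\preceq g\},\qquad L_\Gamma(g)=L(g)\cap\mathcal G(\Gamma).$$

For a set of patterns, $L$ and $L_\Gamma$ denote the corresponding unions.

**Lemma 1.** *For a pattern $f$ and a finite set $T$ of patterns, (a) and (b) below are equivalent. If $f\in\mathcal{GP}(\Gamma)$, they are also equivalent to (c).*

- *(a) $f\preceq h$ for some $h\in T$.*
- *(b) $L(f)\subseteq L(T)$.*
- *(c) $L_\Gamma(f)\subseteq L_\Gamma(T)$.*

*Proof.* By transitivity, (a) implies (b) and (c). Conversely, choose a label that occurs in neither $f$ nor $T$, and form $F$ from $f$ by giving this label to every variable. Then $F\in L(f)$, and $F\in L_\Gamma(f)$ if $f\in\mathcal{GP}(\Gamma)$. The assumed inclusion gives $F\preceq h$ for some $h\in T$. The edges with the new label are not constant edges of $h$, so they lie in pieces. Turning them back into variables shows that $f\preceq h$. □

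### 2.3 Learning Model

The *target* is a finite set $\mathcal T_*\subseteq\mathcal{GP}(\Gamma)$. A learner *exactly identifies* it by outputting a finite $S\subseteq\mathcal{GP}(\Gamma)$ with $L_\Gamma(S)=L_\Gamma(\mathcal T_*)$. Two queries are available.

1. **Equivalence query.** The input is a finite $S\subseteq\mathcal{GP}(\Gamma)$. The answer is `yes` if $L_\Gamma(S)=L_\Gamma(\mathcal T_*)$. Otherwise it is a *counterexample* from the symmetric difference.
2. **Restricted subset query.** The input is a finite set $S$ of patterns. If $S\subseteq\mathcal{GP}(\Gamma)$, the query is *proper*, and the answer tells whether $L_\Gamma(S)\subseteq L_\Gamma(\mathcal T_*)$, as in [7]. Otherwise the answer tells whether $L(S)\subseteq L(\mathcal T_*)$.

By Lemma 1, in both cases the subset query on $\{f\}$ is answered `yes` exactly when $f\preceq h$ for some $h\in\mathcal T_*$.

## 3 Learning Finite Unions by a Single Sweep

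The learner is shown in Fig. 1. Each inner loop lists its bridges when it starts. Replacing or deleting one of them leaves the others intact.

```
Algorithm LEARN
 1. S := ∅;
 2. while the equivalence query on S returns a counterexample G do
 3.     S := S ∪ {SWEEP(G)};
 4. output S

Procedure SWEEP(G)
 5. g := G;
 6. foreach pair {u,v} in one component of G, if u and v are still in g, do
 7.     foreach two-sided bridge B of g at {u,v} do
            TRY(g with B replaced by a variable joining u and v);
 8.     foreach bridge B of g at {u,v} do
            if a variable other than B joins u and v then TRY(g with B deleted);
 9. return g

TRY(f): if the restricted subset query on {f} is answered yes then g := f
```

**Fig. 1.** Algorithm LEARN

**Lemma 2.** *If $G\in L_\Gamma(\mathcal T_*)$, then* SWEEP$(G)$ *returns a pattern $h\in\mathcal T_*$ with $G\preceq h$.*

*Proof.* From any trial $f$ we recover $g$ by expanding one variable. In line 7 we expand the new variable to $B$. In line 8 we expand a remaining variable $e$ joining $u$ and $v$ to $e\cup B$. The successive values of $g$ therefore form a chain

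$$G=g_0\preceq g_1\preceq\dots\preceq g_N\preceq h$$

for some $h\in\mathcal T_*$, where the last relation comes from Lemma 1 (or from the hypothesis if $N=0$).

Fix pieces witnessing $g_N\preceq h$, and carry them back along the chain by keeping each expansion in the piece of the variable expanded. Then every $g_i$ contains the vertices of $h$, and a piece that has become a single variable remains one. A trial that changes only one piece, keeping it connected and keeping its ends, is still $\preceq h$ and so is accepted.

Take a variable of $h$, with ends $u,v$. Its piece in $G$ is connected, so $\{u,v\}$ has a turn in line 6. Let $P$ be its piece at the end of that turn. By (†), $P$ is a union of bridges, including a two-sided bridge $e$.

- If $e$ were not a variable, it would have been in the piece throughout the turn, and line 7 would have replaced it. So $e$ is a variable.
- If $P$ had another bridge $B$, both $B$ and $e$ would have been in the piece throughout line 8. That line would have deleted $B$, since $e$ keeps the piece connected. So $P=e$.

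Thus every piece of $g_N$ is a single variable, that is, $g_N=h$. □

**Lemma 3.** *If $G$ has at most $n$ edges, then* SWEEP$(G)$ *asks at most $2n^2$ queries.*

*Proof.* A two-sided bridge at $\{u,v\}$ costs at most two queries, and any other bridge at most one. So the turn of $\{u,v\}$ costs at most $\deg u+\deg v$ queries. Degrees never increase. A component of $G$ has at most $n+1$ vertices, so each vertex lies in at most $n$ of the pairs. The total is at most $n\sum_u\deg_G u\le 2n^2$. □

**Theorem 1.** *Let $\Gamma$ be any simple FGS program and let $\Lambda$ be infinite. In the model of Section 2,* LEARN *exactly identifies every finite $\mathcal T_*\subseteq\mathcal{GP}(\Gamma)$ in polynomial time, with at most $m+1$ equivalence queries and at most $2mn^2\le m(n+rn^2)$ restricted subset queries. Here $m=|\mathcal T_*|$, $r=|\Gamma|$, and $n$ is the largest number of edges of a counterexample.*

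*Proof.* Initially $S\subseteq\mathcal T_*$. While this holds, any counterexample $G$ lies in $L_\Gamma(\mathcal T_*)\setminus L_\Gamma(S)$. By Lemma 2, line 3 adds some $h\in\mathcal T_*$ with $G\preceq h$, and $h$ is new because $G\notin L_\Gamma(S)$. Hence $S\subseteq\mathcal T_*$ persists, and the answer `yes` arrives after at most $m$ sweeps.

Lemma 3 gives the bound $2mn^2$. This is at most $m(n+rn^2)$ if $r\ge2$. It is also so if $r=1$, since then $\Gamma$ generates at most a single edge and $n\le1$. Bridges are found by graph search, so the time is polynomial in $m$ and the size of the largest counterexample. □

This completes the proof of the main theorem. For the classes singled out in [7], the sweep can stay inside the class, and it also meets the sharper bound given there.

**Corollary 1.** *For rooted unordered trees and for TTSP graphs, $m+1$ equivalence queries and $m(n+n^2)$ proper restricted subset queries suffice, in polynomial time.*

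*Proof.* As in [7], the root, or the source and the sink, are *terminals* distinguished by their labels. Let SWEEP skip every bridge that has a terminal as an inner vertex. Terminals are vertices of $h$, so no bridge within a piece is skipped, and Lemma 2 still holds. It remains to check that all trials stay in the class, and to count them.

*Trees.* A trial occurs only if one vertex of the pair, say $u$, is an ancestor of the other. Replacing the two-sided bridge by a variable from $u$ to $v$, or deleting a subtree hanging below $u$ or $v$, leaves a rooted tree. (If labels also mark the leaves, skip any deletion that takes the last child from $v$. Lemma 2 never needs it, since a non-leaf $v$ of $h$ has a child outside the piece.)

The unique two-sided bridge is not tried in line 8, so a turn costs at most one query per child of $u$ or $v$. The numbers of children never increase and sum to at most $n$. A sweep therefore costs at most $n^2$ queries.

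*TTSP graphs.* A multidigraph with at least one edge is TTSP if and only if it is acyclic, has exactly one source and one sink, and contains no subdivision of the digraph with edges $12,13,23,24,34$ [4,10].

Every edge of $g$ lies on a directed path from the source to the sink. So every edge of an unskipped bridge at $\{u,v\}$ lies on a directed path between $u$ and $v$ within that bridge. By acyclicity all these paths run the same way, say from $u$ to $v$, and we direct new variables likewise. A trial then creates no source or sink, and some subdivision of it is a subgraph of $g$. Hence it is TTSP.

Choose one such path in each unskipped bridge at the start of the turn. Undoing the earlier steps turns these into edge-disjoint directed paths from $u$ to $v$ in $G$. Charge the at most two queries on a bridge to the set formed by the first and last edges of its path in $G$. By acyclicity this set determines $u$ and $v$, so it is charged for only one bridge. There are at most $n(n+1)/2$ such sets, and a sweep costs at most $n+n^2$ queries. □

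**Remark 1.** The corollary extends to trees in which some or all vertices have ordered children. With the usual substitution for ordered trees [6], the lower end $v$ is a leaf of its piece, and the children that the piece gives to an ordered upper end $u$ are consecutive. In line 8 consider only bridges hanging below $u$. If $u$ is ordered, take them by increasing distance from the variable, and try each only if it is then next to the variable. If the piece $P$ in Lemma 2 had a bridge besides $e$, it would have one next to $e$. All siblings between the two were deleted earlier, so that bridge was tried. The rest of the proof is unchanged.

## 4 Hardness Results Without the Conventions

We first show that Theorem 1 fails for every learner if only proper subset queries are allowed. The proof is an adversary argument in the manner of [1].

**Theorem 2.** *There is a simple FGS program $\Gamma$ for which targets of two patterns cannot be exactly identified in polynomial time with equivalence queries and proper restricted subset queries. The same holds if arbitrary subset queries are allowed but are answered by testing $L_\Gamma(S)\subseteq L_\Gamma(\mathcal T_*)$.*

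*Proof.* Let $W$ be the regular language of all factors of words in

$$c^*\ \cup\ (ca\mid cb)^*\ \cup\ (cab\mid cba)^*.$$

Let $\Gamma$ generate the directed paths from a vertex labeled $s$ to a vertex labeled $t$ whose intermediate vertex labels spell a word of $W$. To obtain $\Gamma$, use the states of a finite automaton for $W$ as predicates. Each accepting state generates the single edge $s\to t$, as does one auxiliary predicate. A transition from $q$ to $q'$ on $\alpha$ gives a rule with head $q(s\xrightarrow{x}\alpha\xrightarrow{y}t)$, whose body assigns the auxiliary predicate to $x$ and $q'$ to $y$.

Let $\pi(w)$ be the path with word $w$ in which every edge is a variable. A graph of $\mathcal G(\Gamma)$ lies in $L_\Gamma(\pi(w))$ exactly when $w$ is a subsequence of its word. For $k\ge1$ put

$$A=c(ac\mid bc)^k,\qquad D=c(abc\mid bac)^k,\qquad T_w=\{\pi(w),\pi(c^{k+2})\}\quad(w\in A).$$

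If a word of $W$ has exactly $k+1$ letters $c$, its *core* is the factor from the first $c$ to the last. The core belongs to $\{c^{k+1}\}\cup A\cup D$. Call a graph of $\mathcal G(\Gamma)$ *sure* if its word has more than $k+1$ letters $c$ or has its core in $D$.

A sure graph belongs to $L_\Gamma(T_w)$ for every $w\in A$. Any other graph has at most $3k+6$ edges, and belongs to $L_\Gamma(T_w)$ only if its core is $w$. The adversary starts with all $2^k$ candidates $w\in A$ and answers a query $S$ as follows.

- If $L_\Gamma(S)$ contains a graph $G$ that is not sure, it discards the candidate, if any, whose language contains $G$. It answers `no` to a subset query and returns $G$ to an equivalence query.
- Otherwise it answers `yes` to a subset query.
- In the remaining case $S$ is an equivalence query, and each of its patterns has the word of a sure graph. Such a word is a subsequence of at most one word of $D$. So if $|S|<2^k$, some graph with word in $D$ lies outside $L_\Gamma(S)$, and the adversary returns it.

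All answers are correct for all remaining candidates, whose languages are distinct. Each query discards at most one candidate. The learner must therefore ask at least $2^k-1$ queries or write down a hypothesis of at least $2^k$ patterns. Yet $m=2$, and all target patterns and counterexamples have $O(k)$ edges. □

Since $W$ is closed under factors, the result also holds if substituted graphs must themselves be generated by $\Gamma$, as in the informal description in [7].

**Remark 2.** If disconnected pieces are allowed, no bound in terms of $m,n,r$ exists, even with the oracle of Section 2.3. Let $\Gamma$ generate one edge together with any number of isolated vertices. Let the target be one variable with $j\le N$ isolated vertices. Its language consists of the graphs with at least $j$ isolated vertices, and $m=n=1$.

A subset query has only two answers. On graphs with a fresh edge label, any hypothesis accepts those with at least $i$ isolated vertices, for some $i\le\infty$. One counterexample then serves all $j<i$, and one serves all $j>i$. So an adversary can always keep at least $(K-1)/2$ of $K$ candidates, which forces $\Omega(\log N)$ queries.

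**Remark 3.** The change of algorithm is also necessary. Let $\Gamma$ generate just the directed paths with three and with four edges, using one rule for each and an auxiliary fact, with all intermediate vertices labeled alike. Let the target be the path of three variables, and let the first counterexample have four edges.

LEARN_UNION turns the four edges into variables. Undoing either rule leaves at most two edges, and such a pattern is not $\preceq$ the target. So the algorithm keeps the path of four variables and needs a third equivalence query, although $m=1$. The step that fails is in Lemma 6 of [7], which assumes that a pattern strictly below a target pattern, with equally many constant edges, can be moved toward it by undoing one rule.

## 5 Conclusion

One sweep over the vertex pairs of a positive counterexample recovers a target pattern. This yields the query bounds of [7] without derivations, confluence, or iteration to a fixed point. Table 1 collects the results. We leave open the characterization of the programs for which proper queries suffice.

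**Table 1.** Polynomial time exact learning with $m+1$ equivalence queries and connected pieces

| Class | Subset oracle | Restricted subset queries |
|---|---|---|
| Every simple FGS program | as in Section 2.3 | $2mn^2\le m(n+rn^2)$ (Theorem 1) |
| Unordered, ordered and mixed trees; TTSP graphs | proper only | $m(n+n^2)$ (Corollary 1, Remark 1) |
| Simple FGS programs in general | proper only | impossible (Theorem 2) |

## References

1. Angluin, D.: Queries and concept learning. Machine Learning 2, 319–342 (1988)
2. Arimura, H., Ishizaka, H., Shinohara, T.: Learning unions of tree patterns using queries. Theoretical Computer Science 185(1), 47–62 (1997)
3. Arimura, H., Shinohara, T., Otsuki, S.: Polynomial time algorithm for finding finite unions of tree pattern languages. In: Proc. NIL-91. LNAI, vol. 659, pp. 118–131. Springer (1993)
4. Duffin, R.J.: Topology of series-parallel networks. J. Math. Anal. Appl. 10, 303–318 (1965)
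5. Hopcroft, J.E., Tarjan, R.E.: Dividing a graph into triconnected components. SIAM J. Comput. 2(3), 135–158 (1973)
6. Matsumoto, S., Shoudai, T., Miyahara, T., Uchida, T.: Learning of finite unions of tree patterns with internal structured variables from queries. In: AI 2002. LNAI, vol. 2557, pp. 523–534. Springer (2002)
7. Okada, R., Matsumoto, S., Uchida, T., Suzuki, Y., Shoudai, T.: Exact learning of finite unions of graph patterns from queries. In: ALT 2007. LNAI, vol. 4754, pp. 298–312. Springer (2007)
8. Shoudai, T., Matsumoto, S., Suzuki, Y., Uchida, T.: Distributional learning of graph languages generated by fixed-interface clause systems. arXiv:2604.26333 (2026)
9. Uchida, T., Shoudai, T., Miyano, S.: Parallel algorithm for refutation tree problem on formal graph systems. IEICE Trans. Inf. Syst. E78-D(2), 99–112 (1995)
10. Valdes, J., Tarjan, R.E., Lawler, E.L.: The recognition of series parallel digraphs. SIAM J. Comput. 11(2), 298–313 (1982)
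11. Valiant, L.G.: A theory of the learnable. Commun. ACM 27(11), 1134–1142 (1984)
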